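# A Worst-Case Approach to Pruning Random Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a random neural network is known to be harmless for most masks. We ask when it is harmless for every mask. For a Gaussian ReLU network of width $d$ and depth $l\ge4$ whose first and last layers are left intact, we show that the largest uniform gap caused by deleting $s$ weights is $(1+o(1))(\frac sd\log\frac ds)^2$, throughout a polynomial range of $s$. With fixed input dimension and scalar output, the network therefore breaks at $s\asymp d^{3/4}/\log d$, which is fewer weights than enter a single neuron. The same order of deletions suffices to turn it into any continuous positively homogeneous function at its own output scale, to any fixed accuracy. At the other extreme, the number of weights that must be kept for this purpose is of order $d^{1-1/l}/\log d$ at even depth and is $d^{1-o(1)}$ at odd depth.

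## 1 Introduction

Large neural networks are routinely compressed by setting some of their weights to zero (Han et al., 2015). Pruning can also change what a network computes. Ramanujan et al. (2020) find accurate classifiers by pruning untrained networks, and Malach et al. (2020) prove that such *strong lottery tickets* exist in sufficiently large random networks.

Qian and Klabjan (2021) study compression for a target network with independent random weights. They leave the first and last layers intact, delete $D^{1-\alpha}$ of the $D$ weights in each other layer, and bound the gap between the pruned and target networks over the unit ball. Their guarantees cover the magnitude-based mask and most random masks. They leave open what the exceptional masks can do. How many weights can be deleted before *some* mask changes the network, and what can the network be changed into at that point?

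In this work we answer both questions for Gaussian ReLU networks. We determine the gap of the worst mask, including its leading constant, which is the same at every depth $l\ge4$. With input dimension $d_0$ and output dimension $d_l$, this gap reaches the size of the target at about
$$\frac{d^{3/4}(d_0+d_l)^{1/4}}{\log d}$$
deletions. The worst mask attacks one neuron, which we call a *hub*. It deletes negative incoming weights to make the activation of the hub large, and then deletes outgoing weights to steer that activation to the output. If hubs are prevented, for example by clipping activations, every mask with $o(d/\log^{3/2}d)$ deletions is harmless.

A hub can also be programmed. In fixed input dimension we show that the closest strong lottery ticket is $\Theta(d^{3/4}/\log d)$ deletions away from the dense network. The constant in the upper bound depends on the size of the required change, but not on its complexity or on the accuracy. Chains of hubs give the sparsest tickets, whose size depends on the parity of the depth.

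Section 2 reviews related work and Section 3 fixes the model. Section 4 treats the worst mask, Section 5 treats lottery tickets, and Section 6 discusses limitations. Appendix A contains the supporting lemmas and Appendix B the proofs.

## 2 Literature Review

**Empirical Study of Small Weight Changes.** A few bit flips can destroy a trained network (Rakin et al., 2019), and clipping activations mitigates such faults (Hoang et al., 2020). A bit flip can enlarge a weight, whereas a deletion cannot. Yu et al. (2024) find individual weights in language models that are tied to very large activations and cannot be pruned. Ivan and Florian (2020) train random networks by removing only a small fraction of their weights. The idea of routing a large signal through a few neurons appears in the handcrafted backdoors of Hong et al. (2022), who are free to rewrite weights.

**Theoretical Study of Pruning a Target Network.** We use the masks and the error metric of Qian and Klabjan (2021). El Cheairi et al. (2025) obtain linear sparsity under an average loss, and observe that a mask aligned with the signs of the weights can greatly increase an operator norm. Koyuncu (2026) gives a Gaussian limit for magnitude pruning. These works analyze particular pruning rules. Guarantees that cover all masks are based on the size of the perturbation. Examples are the fault-tolerance bounds of El Mhamdi and Guerraoui (2017) and the stability estimates of Allen-Zhu et al. (2019). Section 4.3 compares the norm-based bound with the true gap.

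**Theoretical Study of Lottery Tickets.** Pensia et al. (2020) and Orseau et al. (2020) reduce the required over-parameterization to a logarithmic factor. Burkholz (2022) reduces the required depth, and Natale et al. (2024) relate over-parameterization to the density of the ticket. These results are quantitative in the accuracy, and ours are not. We fix the function and the accuracy, let the width grow, and minimize the number of weights deleted or kept. To our knowledge, neither minimum had been determined.

## 3 Preliminaries and Notations

Let $\sigma(t)=\max\{t,0\}$. The target network has fixed depth $l\ge3$ and the form
$$F(x)=W_l\,\sigma(W_{l-1}\cdots\sigma(W_1x)).$$
All hidden layers have width $d$. The input and output dimensions are $d_0$ and $d_l$, and $m:=d_0+d_l\le d$. The weights are independent $\mathcal N(0,2/d)$ variables. Such weights satisfy the assumptions of the random pruning theorem of Qian and Klabjan (2021). A variance $K/d$ would only multiply all outputs by $(K/2)^{l/2}$.

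A mask $M$ replaces $W_k$ by $M_k\circ W_k$, where $M_k$ has entries in $\{0,1\}$ and $M_1,M_l$ have no zeros. We write $f_M$ for the pruned network and $\Delta_k=W_k-M_k\circ W_k$ for the deleted part. We also refer to weights as edges. Let $\mathcal M_s$ be the set of masks with at most $s$ zeros in total. With $\mathcal B$ the unit ball of $\mathbb R^{d_0}$, put $\|h\|_{\mathcal B}=\sup_{x\in\mathcal B}\|h(x)\|_2$. Our main object is
$$\Gamma(s):=\max_{M\in\mathcal M_s}\|f_M-F\|_{\mathcal B}.$$
The maximizing mask may depend on the weights. We abbreviate
$$\lambda=\log d,\qquad L=\log(d/s),\qquad \theta=sL/d,\qquad \mu=s\lambda/d .$$

Limits are taken as $d\to\infty$, and limits of random variables are in probability. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on quantities declared fixed. A vector is $t$-sparse if it has at most $t$ nonzero entries, and $v_I$ is the restriction of $v$ to the coordinates in $I$.

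## 4 Pruning with the Worst Mask

We first treat arbitrary masks, then two settings in which hubs cannot form, and finally outline the proof.

### 4.1 Arbitrary Masks

**Theorem 1.** *Let $F$ be as in Section 3 and suppose that*

*(i) $l\ge4$;*

*(ii) $d^{\eta}\sqrt{md}\le s\le d^{1-\eta}$ for a fixed $\eta>0$.*

*Then*
$$\Gamma(s)=(1+o(1))\Big(\frac sd\log\frac ds\Big)^2 .$$
*For any unit input chosen in advance, a mask in $\mathcal M_s$ whose deleted weights all touch one neuron raises the first output at that input by $(1+o(1))\theta^2$.*

Assumption (i) says that there are two consecutive layers to prune. The lower limit in (ii) ensures that a hub can be made larger than every activation of the target.

The gap should be compared with the size of the target, which is $\|F\|_{\mathcal B}\asymp\sqrt{m/d}$ (Lemma 6). In particular, when $m=o(d)$, even the zero function has a vanishing absolute gap.

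**Corollary 1.** *Let $l\ge4$.*

*(a) Suppose $m\le d^{1-\eta}$ for a fixed $\eta>0$, and put $s^*=d^{3/4}m^{1/4}/\log d$. Then $\Gamma(s)/\|F\|_{\mathcal B}$ tends to $0$ if $s/s^*\to0$, and to $\infty$ if $s/s^*\to\infty$.*

*(b) Suppose $d_l=1$ and fix a unit input $x$. The least number of deletions that changes the sign of the output at $x$ is*
$$(4+o(1))\,\frac{d\sqrt{|F(x)|}}{\log d}.$$

In the parameterization of Qian and Klabjan, up to $D^{1-\alpha}$ weights are deleted per layer, with $D=d^2$. For bounded $m$, every such mask has a vanishing relative gap if and only if $\alpha>5/8$.

### 4.2 Pruning without Hubs

**Theorem 2.** *Let $l\ge3$ and $m\le s=o(d/\log d)$. Suppose that one of the following holds:*

*(i) masks may not prune two consecutive weight matrices;*

*(ii) both networks use the activation $\min\{\sigma(t),B\sqrt{m\lambda/d}\}$, for a fixed $B>0$.*

*Then w.h.p. every admissible $M\in\mathcal M_s$ satisfies*
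$$\|f_M-F\|_{\mathcal B}\le Cs\sqrt m\,\Big(\frac{\log d}{d}\Big)^{3/2}.$$
*In case (i) with bounded $m$, this is sharp up to the constant.*

Case (i) includes every mask at depth three. In case (ii), a sufficiently large $B$ leaves $F$ unchanged on the unit ball w.h.p., by (5) in Appendix A. Clipping thus raises the tolerated number of deletions from $o(s^*)$ to $o(d/\log^{3/2}d)$ without changing the target.

### 4.3 Further Discussions and Proof Outlines

The layer-by-layer argument of Qian and Klabjan bounds the gap by $C\max_k\|\Delta_k\|_2$. Over all masks this gives $O(\theta^{1/2})$. A union bound that also uses the randomness of the last layer gives $O(\theta^{3/2})$. Both are polynomially larger than the true value $\theta^2$.

Scoring weights one at a time errs in the opposite direction. For bounded $m$, Theorem 2 bounds the effect of any single deletion by $C(\lambda/d)^{3/2}$. At $s=s^*$, the joint effect of the worst mask exceeds the sum of its individual effects by a factor of at least $d^{1/4-o(1)}$.

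For the lower bound, each input to a neuron is about $2/d$ times a product of two standard Gaussians, one of them rectified. Among $d$ such products, the $s/2$ most negative have size about $L$. Deleting them raises the activation to $\theta$. Each path from this neuron to the output through one further layer is again weighted by a product of two Gaussians. Deleting $s/2$ well-chosen outgoing weights contributes a second factor $\theta$.

For the upper bound, we view a mask as adding a sparse, input-dependent bias to the target. The effect of a bias is governed by its $\ell_1$ norm. This shows that only neurons with many deleted outgoing weights matter. If $s_{\rm in}$ deleted weights enter these neurons and $s_{\rm out}$ leave them, two chi-square estimates bound the gap by $4s_{\rm in}s_{\rm out}L^2/d^2+o(\theta^2)$. An equal split of the budget maximizes this expression.

## 5 Pruning towards a Prescribed Function

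In this section $d_0$ is fixed and $d_l=1$. Every $f_M$ lies in the space $\mathcal H$ of continuous functions with $h(tx)=th(x)$ for $t\ge0$. We identify $\mathcal H$ with the continuous functions on the unit sphere.

We call $M$ an *$\epsilon$-ticket for $h\in\mathcal H$* if $\|\sqrt d f_M-h\|_{\mathcal B}\le\epsilon$. The factor $\sqrt d$ gives the target outputs of order one. It corresponds to the usual fan-in initialization with inputs of norm $\sqrt{d_0}$.

### 5.1 Deleting the Fewest Weights

Let $\kappa(t)=\frac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)$ be the arc-cosine kernel of Cho and Saul (2009). Let $\kappa_k$ be its $k$-fold composition, with $\kappa_0(t)=t$. Put
$$\rho_4=\frac1{2d_0},\qquad \rho_l=\kappa_{l-4}(0)\quad(l\ge5).$$
Then $\rho_5=1/\pi$, and $\rho_l\to1$ as $l\to\infty$ because $\kappa(t)>t$ for $t<1$.

**Theorem 3.** *Suppose that*

*(i) the assumptions of Theorem 1 hold;*

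*(ii) $g\in\mathcal H$ is fixed and $\max_{\mathcal B}g-\min_{\mathcal B}g\le\rho_l$.*

*Then*
$$\min_{M\in\mathcal M_s}\Big\|\frac{f_M-F}{\theta^2}-g\Big\|_{\mathcal B}\to0 .$$

By Theorem 1, no $g$ with $\|g\|_{\mathcal B}>1$ can be reached. For changes of one sign, Theorem 3 reaches every $g$ with $\|g\|_{\mathcal B}\le\rho_l$, so the two bounds meet as the depth grows.

**Corollary 2.** *Let $l\ge4$, and fix $h\in\mathcal H$ and $\epsilon>0$. Let $S$ be the least number of weights deleted by an $\epsilon$-ticket for $h$, and let $R=\|\sqrt dF-h\|_{\mathcal B}$. Then w.h.p.*
$$4\sqrt{(R-\epsilon)_+}-o(1)\ \le\ \frac{S\log d}{d^{3/4}}\ \le\ 4\sqrt{2R/\rho_l}+o(1).$$

The variable $R$ is bounded in probability. The accuracy and the regularity of $h$ affect the width at which the upper bound takes hold, but not the bound itself. The reason is that a constant fraction of the neurons in the last hidden layer is active on approximately any prescribed region. Restricting the choice of outgoing weights to these neurons costs nothing at leading order.

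### 5.2 Keeping the Fewest Weights

**Theorem 4.** *Let $l\ge3$, and fix $h\in\mathcal H$ and $0<\epsilon<\|h\|_{\mathcal B}$. Let $N$ be the least number of weights of $W_2,\dots,W_{l-1}$ kept by an $\epsilon$-ticket for $h$. Then w.h.p.*
$$c\,\frac{d^{1-1/l}}{\log d}\le N\le C\,\frac{d^{1-1/l}}{\log d}\qquad\text{if $l$ is even},$$
$$c\,\frac{d}{(\log d)^{l/(l-1)}}\le N\le \frac{d}{(\log d)^{1/(l-1)}}\qquad\text{if $l$ is odd}.$$

Thus the exponent of $d$ is $1,\frac34,1,\frac56,1,\frac78,\dots$ at depths $3,4,5,6,7,8,\dots$. Since weights cannot be rescaled, a ticket needs many paths to produce an output of the right size. The cheapest way to obtain them is to alternate wide layers with layers of a few hubs. Only at even depth can this pattern both begin and end with a wide layer. The same parity appears in Alon's (1981) count of the copies of a path in a graph with a given number of edges.

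## 6 Discussion and Future Works

In fixed input dimension, the number of deletions at which a random network first changes is, up to a constant, the number at which it can be changed arbitrarily. This number is set by an interaction between two consecutive layers, and clipping removes that interaction.

The results have three limitations. First, they depend on protecting the outer layers. If the output layer can be pruned, $O(\sqrt d)$ deletions already change a scalar output by its own size. Second, the sharp constant is specific to Gaussian weights, and our error terms decay only as a power of $\log d$. Third, Section 5 gives no explicit bound on the required width. A version for a growing number of data points, and an extension to filter pruning in convolutional networks, remain open.

## A Supporting Lemmas

For a bias $b=(b_2,\dots,b_{l-1})\in\mathbb R^{(l-2)d}$, with $b_1=0$, define
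$$y_0=x,\qquad z_k(x,b)=W_ky_{k-1}(x,b),\qquad y_k(x,b)=\sigma(z_k(x,b)+b_k).$$
Write $y_k^*(x)=y_k(x,0)$, and note that $F(x)=z_l(x,0)$. Given a mask and an input, define recursively
$$b_k=-\Delta_k\,y_{k-1}(x,b),\qquad \delta_k=y_k(x,b)-y_k^*(x).\tag{1}$$
Then $f_M(x)=z_l(x,b)$. This bias is supported on the neurons that have a deleted incoming edge, so it is $s$-sparse.

We use the standard inequalities for Gaussian processes and Bernstein's inequality (Vershynin, 2018). We also use the bound of Laurent and Massart (2000): if $X\sim\chi^2_n$ and $w>0$, then
$$\mathbb P\big(X/2>w+\sqrt{nw}+n/2\big)\le e^{-w}.\tag{2}$$
With high probability,
$$\|W_k\|_2\le3\quad\text{and}\quad\max_{i,j}|(W_k)_{ij}|\le4\sqrt{\lambda/d}\qquad\text{for all }k.\tag{3}$$
On this event, $y_k$ and $z_k$ are $C$-Lipschitz in $(x,b)$.

A *net* always means a $d^{-6}$-net. In dimension at most $ld$, the $t$-sparse vectors of the unit ball have a net of size $e^{Ct\lambda}$. Since $p^q/q!\le e^p$, we also have
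$$\log\binom nq\le q\log(n/p)+p\qquad\text{for every }p>0.\tag{4}$$

The first lemma says that one layer barely expands a fixed distance.

**Lemma 1.** *Fix vectors $y,y'$ and a $(d/\lambda)$-sparse $b\in\mathbb R^d$. Let $W$ have $d$ rows and independent $\mathcal N(0,2/d)$ entries. With probability at least $1-2e^{-cd/\lambda^2}$,*
$$\|\sigma(Wy+b)-\sigma(Wy'+b)\|_2\le(1+1/\lambda)\|y-y'\|_2,$$
*and, if $b=0$, the left side is at least $\frac12\|y-y'\|_2$.*

*Proof.* Rescale so that $\|y-y'\|_2=1$. For real $p,q$, the numbers $\sigma(p)-\sigma(q)$ and $\sigma(-q)-\sigma(-p)$ have the same sign and sum to $p-q$. Their squares therefore sum to between $\frac12(p-q)^2$ and $(p-q)^2$. By symmetry of the rows of $W$, a squared coordinate with $b_i=0$ has mean between $1/(2d)$ and $1/d$.

Every squared coordinate is at most $(W(y-y'))_i^2$. Hence it has mean at most $2/d$ and sub-exponential norm at most $C/d$. The sum has mean at most $1+1/\lambda$, and at least $1/2$ if $b=0$. Apply Bernstein's inequality with deviation $1/\lambda$. ∎

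The next lemma combines a net argument like that of Bora et al. (2017) with a block decomposition like that of Candès et al. (2006). Lemmas 2 and 3 hold for any 1-Lipschitz activation that vanishes at zero.

**Lemma 2.** *With high probability, the following hold for all layers $k$, all $x,x'\in\mathcal B$ and all biases $b,b'$ of Euclidean norm at most one.*

*(a) If $t\ge1$, $b$ and $b'$ are $t$-sparse, and $|I|\le t+m$, then*
$$\|(z_k(x,b)-z_k(x',b'))_I\|_2\le C\sqrt{\frac{(t+m)\lambda}{d}}\,\big(\|x-x'\|_2+\|b-b'\|_2\big)+d^{-5}.$$

*(b) If $|I|\le m$, then*
$$\|(z_k(x,b)-z_k(x,0))_I\|_2\le C\sqrt{\lambda/d}\,\big(\|b\|_1+\sqrt m\,\|b\|_2\big)+d^{-4}.$$

*Proof.* (a) It suffices to treat $t\le ld$. Take $x,x',b,b'$ and a $(t+m)$-sparse unit vector $v$ from nets. There are at most $e^{C(t+m)\lambda}$ choices. Given the earlier layers, $\langle v,z_k(x,b)-z_k(x',b')\rangle$ is a centered Gaussian with variance $\frac2d\|y_{k-1}(x,b)-y_{k-1}(x',b')\|_2^2$. By a union bound over the choices, $t$ and $k$, each of these variables is at most $C\sqrt{(t+m)\lambda}$ standard deviations. The Lipschitz property bounds the standard deviations and extends the estimate beyond the nets.

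(b) Let $\beta_j$ be the $j$-th largest modulus of an entry of $b$. Let $b^{(r)}$ retain the $2^rm$ largest entries, for $r\ge0$. By (a), passing from $0$ to $b^{(0)}$ costs at most $C\sqrt{m\lambda/d}\,\|b\|_2+d^{-5}$. Since $\|b^{(r+1)}-b^{(r)}\|_2\le\sqrt{2^rm}\,\beta_{2^rm}$, each later step costs at most $C\sqrt{\lambda/d}\;2^rm\,\beta_{2^rm}+d^{-5}$. There are $O(\lambda)$ steps, and $\sum_r2^rm\,\beta_{2^rm}\le2\|b\|_1$ by monotonicity. ∎

Taking $x'=0$ and $b=b'=0$ in (a) gives, for all $x\in\mathcal B$, all hidden layers $k$ and all $I$,
$$\|y_k^*(x)_I\|_2\le\|z_k(x,0)_I\|_2\le C\sqrt{(|I|+m)\lambda/d}.\tag{5}$$

**Lemma 3.** *Let $m\le s=o(d/\lambda)$. With high probability, for all $M\in\mathcal M_s$, $x\in\mathcal B$ and $k$, the quantities in (1) satisfy*
$$\|\Delta_k\|_F\le4\sqrt\mu,\qquad\|\Delta_ky^*_{k-1}\|_1\le C\mu\sqrt m,\qquad\|b_k\|_2+\|\delta_k\|_2\le C\mu .$$

*Proof.* The first bound follows from (3). The second follows from (3) and (5) with $|I|=1$. Since $\Delta_k$ has at most $s$ nonzero columns, (5) also gives $\|\Delta_ky_{k-1}^*\|_2\le C\mu$. Therefore
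$$\|b_k\|_2\le C\mu+4\sqrt\mu\,\|\delta_{k-1}\|_2,\qquad\|\delta_k\|_2\le3\|\delta_{k-1}\|_2+\|b_k\|_2 .$$
Induction from $\delta_1=0$ gives the third bound. ∎

The next two lemmas give sharp constants for the edges entering and leaving a hub. Both are stated under the assumptions of Theorem 1, which imply
$$\eta\lambda\le L\le\lambda,\qquad\theta\le\mu\le\theta/\eta,\qquad m\le sd^{-\eta},\qquad\sqrt{m\lambda/d}\le\mu d^{-\eta}.\tag{6}$$
Their $o(\cdot)$ terms are uniform over all choices.

**Lemma 4.** *With high probability, for all $2\le k\le l-1$, $j\in[d]$, $I\subseteq[d]$ and $x\in\mathcal B$,*
$$\sum_{i\in I}|(W_k)_{ji}|\,y^*_{k-1,i}(x)\le(1+o(1))\,\frac2d\Big(|I|L+\frac{2s}{\lambda^2}\Big).$$

*Proof.* It suffices to take $x$ in a net. Lemma 1 with $y'=0$ and a union bound give $\|y^*_{k-2}(x)\|_2\le1+o(1)$ on the net.

Fix $k,j,x$ and $I$ with $|I|=q$. Given $W_1,\dots,W_{k-2}$, the weights $(W_k)_{ji}$ and the pre-activations $z_{k-1,i}(x,0)$ are independent Gaussians. By $|\xi\xi'|\le(\xi^2+\xi'^2)/2$, the sum is at most $\frac2d\|y^*_{k-2}(x)\|_2\,X/2$ with $X\sim\chi^2_{2q}$.

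Use (4) with $p=s/\lambda^2$ to count the sets $I$. The remaining choices, including $q$, number at most $e^{Cm\lambda}=e^{o(p)}$. We may therefore apply (2) to all choices at once with $w=q(L+2\log\lambda)+2p$. Since $\sqrt{2qw}\le q\sqrt\lambda+w/\sqrt\lambda$, this gives $X/2\le(1+o(1))(qL+2p)$. ∎

Let $H$ be a set of neurons in layers $1,\dots,l-2$, let $E$ be a set of edges leaving $H$, and let $a\in\mathbb R^H$. Define the bias $u=u(E,a)$ at neuron $i$ of layer $k$ by
$$u_{k,i}=-\sum_{j:\,(j\to i)\in E}(W_k)_{ij}\,a_j .$$

**Lemma 5.** *With high probability, whenever $|H|\le\lambda^2$, $|E|\le s$, $\|a\|_2\le1$, $x\in\mathcal B$, and $r$ is a $\lceil s/\lambda\rceil$-sparse bias with $\|r\|_2\le1$,*
$$\|z_l(x,r+u)-z_l(x,r)\|_2\le\frac{2L}d\,\big(|E|+o(s)\big)\,\|a\|_2+d^{-5}.$$

*Proof.* Fix $H$ and $E$ with $|E|=q$. Take $a,x,r$ and a unit vector $v\in\mathbb R^{d_l}$ from nets. By (4) with $n=\lfloor d\lambda^2\rfloor$ and $p=s$, and by (6), the number of choices for a given $q$ is at most
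$$\exp(qL+Cs\log\lambda).\tag{7}$$
Let $X$ be $d/2$ times the sum of the squared weights in $E$, so that $X\sim\chi^2_q$. The Cauchy–Schwarz inequality gives $\sum_k\|u_k\|_2\le\|a\|_2\sqrt{2X/d}$.

The vectors $y=y_{k-1}(x,r+u)$ and $y'=y_{k-1}(x,r)$ depend only on $W_1,\dots,W_{k-1}$. Lemma 1 therefore gives
$$\begin{aligned}\|y_k(x,r+u)-y_k(x,r)\|_2&\le\|u_k\|_2+\|\sigma(W_ky+r_k)-\sigma(W_ky'+r_k)\|_2\\&\le\|u_k\|_2+(1+1/\lambda)\|y-y'\|_2 .\end{aligned}$$
This holds for all choices at once, because $s\lambda=o(d/\lambda^2)$. The distance in layer $l-1$ is thus at most $(1+o(1))\|a\|_2\sqrt{2X/d}$.

The component of the output difference along $v$ equals this distance times $\sqrt{2/d}\,\xi$, where $\xi$ is a standard Gaussian independent of $W_1,\dots,W_{l-1}$. It is therefore at most
$$(1+o(1))\,\frac2d\,\|a\|_2\,\frac{X+\xi^2}{2},\qquad X+\xi^2\sim\chi^2_{q+1}.$$
By (2) and (7), w.h.p. $(X+\xi^2)/2\le qL+o(sL)$ for all choices and all $q\le s$. Finally, (3) makes $u$ a $C$-Lipschitz function of $a$, so leaving the nets costs at most $d^{-5}$. ∎

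The last two lemmas concern the unpruned network.

**Lemma 6.** *If $m\le d^{1-\eta}$, then $\sqrt{d/m}\,\|F\|_{\mathcal B}$ and its reciprocal are bounded in probability.*

*Proof.* Condition on $W_1,\dots,W_{l-1}$ satisfying (3). The set $y^*_{l-1}(\mathcal B)$ has radius at most $C$. By the Sudakov–Fernique inequality, its Gaussian width is at most $C\sqrt{d_0}$. Chevet's inequality gives $\mathbb E\|F\|_{\mathcal B}\le C\sqrt{m/d}$.

At a fixed unit input, $\frac d2\|F(x)\|_2^2$ is $1+o(1)$ times a $\chi^2_{d_l}$ variable. Next take $2^{d_0}$ points of $\mathcal B$ at mutual distance at least $1/2$. By Lemma 1, their images in layer $l-1$ are w.h.p. $2^{-l}$-separated. Sudakov's minoration and Gaussian concentration give $\sqrt d\,\|F\|_{\mathcal B}\ge c\sqrt{d_0}-O_{\mathbb P}(1)$. The two lower bounds together prove the claim. ∎

**Lemma 7.** *Let $d_0$ be fixed and restrict inputs to the unit sphere.*

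*(a) $\langle y_k^*(x),y_k^*(x')\rangle\to\kappa_k(\langle x,x'\rangle)$ uniformly in $x,x'$.*

*(b) Let $k\ge2$ and $Z(x)=\langle\gamma,y_k^*(x)\rangle$, where $\gamma$ is an independent standard Gaussian vector. The conditional law of $Z$ given the network converges weakly, in probability, to a Gaussian measure on $\mathcal H$ that charges every open ball. The same holds if the first coordinate of $y_k^*$ is omitted.*

*Proof.* Pointwise convergence in (a) follows layer by layer from the law of large numbers and the formula of Cho and Saul (2009). That formula states that $2\,\mathbb E[\sigma(\xi)\sigma(\xi')]=\kappa(t)$ for standard Gaussians of correlation $t$. The Lipschitz property makes the convergence uniform.

For (b), the increments of $Z$ have standard deviation at most $C\|x-x'\|_2$, so Dudley's bound gives tightness. Part (a) identifies the covariance of the limit. By (5), omitting one coordinate does not change it.

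Since $\kappa(0)=1/\pi$ and $\kappa'(t)=\frac12+\frac1\pi\arcsin t$, the Taylor coefficients of $\kappa$ are nonnegative, and they are positive in degree one and in every even degree. Hence, for $k\ge2$, we have $\kappa_k(t)=\sum_n\beta_nt^n$ with all $\beta_n>0$ and $\sum_n\beta_n=1$.

The support of a centered Gaussian measure on $\mathcal H$ is a closed subspace. If a finite signed measure $\nu$ on the sphere annihilates it, then
$$0=\iint\kappa_k(\langle x,x'\rangle)\,d\nu\,d\nu=\sum_n\beta_n\Big\|\int x^{\otimes n}d\nu\Big\|_2^2 .$$
All moments of $\nu$ vanish, so $\nu=0$. By the Hahn–Banach theorem, the support is all of $\mathcal H$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Upper bound.** Work on the events of Lemmas 2–5. Take any $M\in\mathcal M_s$ and $x\in\mathcal B$, and let $b,\delta$ be as in (1).

Let $s_j$ be the number of deleted edges leaving neuron $j$. Let $H$ be the set of *hubs*, meaning the neurons with $s_j\ge s/\lambda^2$, so that $|H|\le\lambda^2$. Let $E$ be the set of deleted edges leaving $H$, let $s_{\rm out}=|E|$, and let $s_{\rm in}$ be the number of deleted edges entering $H$. An edge counted in both joins two hubs, so
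$$s_{\rm in}+s_{\rm out}\le s+\lambda^4.\tag{8}$$
Put $a=\delta_H$, $u=u(E,a)$ and $r=b-u$. Both $u$ and $r$ are supported on the at most $s$ neurons with a deleted incoming edge. By Lemma 3, the vectors $a,u,r$ have Euclidean norm $O(\mu)$.

*Step 1: the bias $r$ is negligible.* We have $r_k=-\Delta_ky^*_{k-1}-\Delta_k(\delta_{k-1}\mathbf 1_{H^c})$. Moreover,
$$\sum_{j\notin H}s_j|\delta_j|\le\Big(\sum_{j\notin H}s_j^2\Big)^{1/2}\|\delta\|_2\le\frac{Cs\mu}{\lambda}.$$
Together with (3), Lemma 3 and (6), this gives
$$\sqrt{\lambda/d}\;\|r\|_1\le C\mu\sqrt{m\lambda/d}+C\mu^2/\lambda\le C\mu^2/\lambda .\tag{9}$$
Let $r'$ retain the $\lceil s/\lambda\rceil$ largest entries of $r$. Then $\|r-r'\|_2\le\sqrt{\lambda/s}\,\|r\|_1$. Lemma 2(a) with $t=s$, and then Lemma 2(b), give
$$\|z_l(x,u+r)-z_l(x,u+r')\|_2\le\frac{C\mu^2}{\sqrt\lambda},\qquad\|z_l(x,r')-F(x)\|_2\le\frac{C\mu^2}{\lambda}.$$
Both bounds are $o(\theta^2)$.

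*Step 2: the edges leaving the hubs.* Lemma 5 bounds the remaining difference $z_l(x,r'+u)-z_l(x,r')$. Hence
$$\|f_M(x)-F(x)\|_2\le\frac{2L}d\,(s_{\rm out}+o(s))\,\|a\|_2+o(\theta^2).\tag{10}$$

*Step 3: the edges entering the hubs.* A hub in layer one has $a_j=0$. For a hub $j$ in layer $k\ge2$,
$$|a_j|\le|z_{k,j}(x,b)-z_{k,j}(x,0)|+\|\Delta_k\delta_{k-1}\|_2+|(\Delta_ky^*_{k-1})_j| .$$
The first two terms are $O(\mu^{3/2})$ by Lemmas 2(a) and 3. Lemma 4 bounds the third. Summing over at most $\lambda^2$ hubs gives
$$\|a\|_2\le\|a\|_1\le(1+o(1))\frac2d\,(s_{\rm in}L+2s)+C\lambda^2\mu^{3/2}=\frac{2L}d\,(s_{\rm in}+o(s)).$$
Substituting into (10) and using (8),
$$\|f_M(x)-F(x)\|_2\le\frac{4L^2}{d^2}\,s_{\rm in}s_{\rm out}+o(\theta^2)\le(1+o(1))\,\theta^2 .$$

**Lower bound.** Call a standard Gaussian *extreme* if it lies in $[\sqrt L-2,\sqrt L-1]$. Two independent standard Gaussians are both extreme with probability at least
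$$\frac1{2\pi}e^{-(\sqrt L-1)^2}=\frac sd\cdot\frac{e^{2\sqrt L-1}}{2\pi}.$$
This yields the following observation.

(★) Suppose each of $d$ independent trials requires two independent Gaussians to be extreme, together with an independent event whose probability is bounded below. Then w.h.p. at least $s$ trials succeed.

Fix a unit input $x$. By the law of large numbers, $\|y_k^*(x)\|_2\to1$ for each $k$. The hub is neuron $1$ of layer $l-2$.

*Incoming edges.* Condition on $W_1,\dots,W_{l-4}$. By (★), there are $\lfloor s/2\rfloor$ neurons $i$ in layer $l-3$ for which both
$$\sqrt{d/2}\;\frac{z_{l-3,i}(x,0)}{\|y_{l-4}^*(x)\|_2}\qquad\text{and}\qquad-\sqrt{d/2}\,(W_{l-2})_{1i}$$
are extreme. Delete their edges to the hub. Each deletion raises its pre-activation by $(1+o(1))2L/d$. The original pre-activation was $o(\theta)$ by (5) and (6), so the new activation is $A(x)=(1+o(1))\theta$. So far the bias (1) is 1-sparse. By Lemma 2(a), the output has changed by $O(\theta\sqrt{m\lambda/d})=o(\theta^2)$.

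*Outgoing edges.* Neuron $i$ of layer $l-1$ now has pre-activation
$$\sqrt{2/d}\,Z_i(x)+(W_{l-1})_{i1}A(x),\qquad Z_i(x):=\sqrt{d/2}\sum_{j\ge2}(W_{l-1})_{ij}\,y^*_{l-2,j}(x).$$
The hub term is $o(d^{-1/2})$. Suppose that $-\sqrt{d/2}\,(W_{l-1})_{i1}$ and $\pm\sqrt{d/2}\,(W_l)_{1i}$ are extreme. Deleting the edge from the hub to $i$ then changes the first output by
$$\pm(1+o(1))\,\frac{2L}d\,A(x)\,\chi_i(x),\qquad0\le\chi_i(x)\le1.\tag{11}$$
Here $\chi_i(x)=0$ if $Z_i(x)\le0$. For large $d$, we have $\chi_i(x)=1$ if $Z_i(x)$ exceeds a fixed positive number. The changes (11) add over distinct $i$.

Given the earlier layers, $Z_i(x)$, $(W_{l-1})_{i1}$ and $(W_l)_{1i}$ are independent, and $Z_i(x)$ has variance $1+o(1)$. By (★), there are $\lfloor s/2\rfloor$ neurons as above with the plus sign and $Z_i(x)\ge1$. Deleting their edges raises the output by $(1+o(1))\theta A(x)=(1+o(1))\theta^2$. ∎

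### B.2 Proof of Corollary 1

(a) Since $\Gamma$ is monotone, we may assume $s^*/\lambda\le s\le s^*\lambda$. Theorem 1 then applies with a smaller $\eta$ and gives $\Gamma(s)\asymp(s/s^*)^2\sqrt{m/d}$. Now use Lemma 6.

(b) Restricted to the line through $x$, the network is a Gaussian network with $d_0=1$. For fixed $\tau>0$,
$$s=\lfloor\tau d^{3/4}/\lambda\rfloor\quad\text{gives}\quad\sqrt d\,\theta^2\to\tau^2/16 .\tag{12}$$
By Theorem 1 and the symmetry $W_l\mapsto-W_l$, the maximum and minimum of $\sqrt d\,(f_M(x)-F(x))$ over $\mathcal M_s$ tend to $\pm\tau^2/16$. Also, $\sqrt dF(x)$ converges in law to $\mathcal N(0,2)$. Apply these limits on arbitrarily fine finite grids of $\tau$ and use monotonicity. The sign first changes at $\tau=(4+o(1))(\sqrt d\,|F(x)|)^{1/2}$, which is the claim. ∎

### B.3 Proof of Theorem 2

By Lemmas 2(b) and 3, it suffices to show $\|b_k\|_1\le C\mu\sqrt m$ for all $k$. By (3),
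$$\|b_k\|_1\le4s\sqrt{\lambda/d}\;\|y_{k-1}(x,b)\|_\infty .$$
We therefore need $\|y_{k-1}(x,b)\|_\infty\le C\sqrt{m\lambda/d}$ whenever $\Delta_k\ne0$. In case (ii) this holds by definition.

In case (i) we use induction on $k$. If $\Delta_k\neq0$, then $b_{k-1}=0$, and $z_{k-1}$ depends on the bias only through $b_2,\dots,b_{k-2}$. Apply Lemma 2(b) to these blocks with $|I|=1$. This gives $\|\delta_{k-1}\|_\infty\le C\mu\sqrt{m\lambda/d}$, and (5) completes the induction.

For sharpness, fix a unit input. A standard Gaussian exceeds $\sqrt\lambda/3$ with probability at least $d^{-0.06}$. Exposing the layers in order shows that the following hold w.h.p.

- At least $d^{0.9}$ neurons $j$ in layer $l-2$ have activation at least $c\sqrt{\lambda/d}$.
- Every row of $W_{l-1}$ has at least $d^{0.8}$ entries below $-c\sqrt{\lambda/d}$ in these columns.
- At least $d^{0.9}$ neurons $i$ in layer $l-1$ are active and have $(W_l)_{1i}\ge c\sqrt{\lambda/d}$.

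Delete any $s$ of the resulting edges $j\to i$. The affected pre-activations only increase, so the neurons stay active. The first output rises by at least $c^3s(\lambda/d)^{3/2}$. ∎

### B.4 Proof of Theorem 3

We refine the construction in Appendix B.1. By homogeneity it suffices to work on the unit sphere, where all estimates below are uniform. Let $P$ consist of the $2d_0$ signed coordinate vectors, and put
$$\rho(x)=\frac1{2d_0}\sum_{p\in P}\sigma\big(\kappa_{l-4}(\langle p,x\rangle)\big).$$
Then $\rho_l\le\rho(x)\le1$. For $l=4$ this holds because $\rho(x)=\|x\|_1/(2d_0)$. For $l\ge5$, the nonnegative Taylor coefficients give $\kappa_{l-4}(t)+\kappa_{l-4}(-t)\ge2\kappa_{l-4}(0)$.

*Incoming edges.* Condition on $W_1,\dots,W_{l-4}$. Fix $p\in P$ and let $v$ be the unit vector along $y^*_{l-4}(p)$. Write row $i$ of $\sqrt{d/2}\,W_{l-3}$ as $\xi_iv+\gamma_i$ with $\gamma_i\perp v$. By Dudley's bound, the event $\sup_x|\langle\gamma_i,y^*_{l-4}(x)\rangle|\le C$ has probability at least $1/2$, and it is independent of $\xi_i$.

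By (★), at least $s$ neurons satisfy this event and have both $\xi_i$ and $-\sqrt{d/2}\,(W_{l-2})_{1i}$ extreme. For these neurons, Lemma 7(a) gives
$$z_{l-3,i}(x,0)=\sqrt{2L/d}\;\big(\kappa_{l-4}(\langle p,x\rangle)+o(1)\big).$$
Choose disjoint groups of $\lfloor s/(4d_0)\rfloor$ such neurons, one group for each $p$, and delete their edges to the hub. This uses at most $s/2$ deletions and gives $A(x)=\theta(\rho(x)+o(1))$. As before, the output has so far changed by $o(\theta^2)$.

*Outgoing edges.* Let $\psi=g/\rho$, with positive and negative parts $\psi_\pm$. Assumption (ii) and $g(0)=0$ give $\max\psi_++\max\psi_-\le1$.

Fix $\epsilon>0$. For each sign and each integer $1\le n\le\max\psi_\pm/\epsilon$, consider the neurons $i$ of layer $l-1$ that meet the conditions for (11) with that sign and satisfy
$$\sup_x\big|Z_i(x)-(\pm\psi(x)-n\epsilon)\big|<\epsilon/2 .$$
By Lemma 7(b) with $k=l-2$, this last event has conditional probability bounded below. By (★), each of these finitely many types contains at least $s$ neurons. Choose disjoint groups of $\lfloor\epsilon s/2\rfloor$ neurons, one group of each type, and delete their edges from the hub. This uses at most $s/2$ deletions.

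In group $(\pm,n)$, we have $\chi_i(x)=1$ if $\pm\psi(x)\ge(n+1)\epsilon$, and $\chi_i(x)=0$ if $\pm\psi(x)\le(n-1)\epsilon$. Writing $\bar\chi_{\pm,n}$ for the group averages, it follows that
$$\Big|\epsilon\sum_n\bar\chi_{\pm,n}(x)-\psi_\pm(x)\Big|\le2\epsilon .$$
By (11), the total change differs from $\theta A(x)\psi(x)=\theta^2(g(x)+o(1))$ by at most $(4\epsilon+o(1))\theta^2$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### B.5 Proof of Corollary 2

An $\epsilon$-ticket satisfies $\sqrt d\,\|f_M-F\|_{\mathcal B}\ge R-\epsilon$. The lower bound follows from Theorem 1 and (12), applied on finite grids of $\tau$ as in Appendix B.2.

For the upper bound, fix $0<\zeta<\epsilon/2$. By Lemma 7(b), the random functions $h-\sqrt dF$ are tight in $\mathcal H$. Hence, for large $d$ and with probability at least $1-\zeta$, this function lies within $\zeta$ of one of finitely many fixed functions $g_0$. For each $g_0$, apply Theorem 3 with $s$ as in (12) and
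$$\tau=4\sqrt{2(\|g_0\|_{\mathcal B}+\zeta)/\rho_l},\qquad g=16g_0/\tau^2 .$$
This gives masks with $\sqrt d\,(f_M-F)\to g_0$. The mask belonging to the nearby $g_0$ is an $\epsilon$-ticket, and its value of $\tau$ is at most $4\sqrt{2(R+2\zeta)/\rho_l}$. Let $\zeta\to0$. ∎

### B.6 Proof of Theorem 4

**Lower bounds.** A path through the $l-1$ hidden layers is determined by $\lfloor l/2\rfloor$ of its edges, taken in fixed layers so as to cover its vertices. A mask keeping $N$ inner weights therefore keeps at most $N^{\lfloor l/2\rfloor}$ such paths. By (3) and $|\sigma(t)|\le|t|$, every $\epsilon$-ticket satisfies
$$\frac{\|h\|_{\mathcal B}-\epsilon}{\sqrt d}\le\|f_M\|_{\mathcal B}\le C\,(\lambda/d)^{l/2}\,N^{\lfloor l/2\rfloor}.$$
Solving for $N$ gives both lower bounds.

**Upper bounds.** By Lemma 7(b) with $k=l-1$, some network
$$\phi(x)=V_l\,\sigma(V_{l-1}\cdots\sigma(V_1x))$$
of finite width $n_0$ satisfies $\|\phi-h\|_{\mathcal B}\le\epsilon/2$. Fix it, and let $\beta>0$ be a sufficiently small constant.

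We first designate *retained* neurons in the layers of even index. All inputs are retained, and so is the output if $l$ is even. In each even hidden layer we retain the first $n_0$ neurons, with one exception. If $l$ is odd, then in layer $l-1$ we retain $n_0$ neurons whose output weights, multiplied by $\sqrt{d/2}$, are within $1$ of the respective entries of $\beta\sqrt\lambda\,V_l$. These exist w.h.p., and the choice depends only on $W_l$.

Let $T\to\infty$ be chosen below. For a neuron in an odd hidden layer, consider the vector of its weights to and from the retained neurons of the two adjacent layers. Call the neuron a *copy* of a neuron of $\phi$ in that layer if this vector, multiplied by $\sqrt{d/2}$, is within distance $1$ of $T$ times the corresponding vector of $\phi$. Each neuron is a copy of a given type with probability at least $ce^{-CT^2}$, independently within its layer.

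Select disjoint sets of $n$ copies of each type. Keep their edges to and from the retained neurons, and delete all other inner weights. If the retained neurons of layer $k-1$ carry the vector $y$, then those of layer $k+1$ receive
$$\omega\,\big(V_{k+1}\sigma(V_ky)+O(\|y\|_2/T)\big),\qquad\omega:=2nT^2/d .$$
Neurons that are neither selected nor retained contribute nothing to the output. The mask keeps $O(n)$ inner weights.

If $l$ is even, take $T=\beta\sqrt\lambda$ and $n=\lceil d^{1-1/l}/(2T^2)\rceil$. Each type has w.h.p. at least $d^{1-1/(2l)}\gg n$ copies, so the selection is possible. Uniformly on $\mathcal B$,
$$f_M=\omega^{l/2}(\phi+o(1))=d^{-1/2}(\phi+o(1)).$$

If $l$ is odd, take $T=\beta\sqrt{\log\lambda}$ and $n=\lceil d\,(2\beta^2\lambda)^{-1/(l-1)}/(2T^2)\rceil$, so that $n=o(d\lambda^{-1/(l-1)})$. Each type has w.h.p. at least $d\lambda^{-1/(2l)}\gg n$ copies. Uniformly on $\mathcal B$,
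$$f_M=\omega^{(l-1)/2}\,\beta\sqrt{2\lambda/d}\;(\phi+o(1))=d^{-1/2}(\phi+o(1)).$$

In both cases $M$ is an $\epsilon$-ticket of the stated size. ∎
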